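# On the Exact Constant in an Error Bound for Deep ReLU Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Goebbels showed that the error bound of Shen, Yang, and Zhang for ReLU networks cannot be improved to a little-o estimate when width and depth are suitably coupled. This sharpness result is extended here from the order to the constant. For each modulus $\omega$ admitted by Goebbels and each of his sequences of networks with growing width, a generic function of the class $H^\omega$ attains the worst-case error of the whole class with asymptotic factor one along a subsequence. A variant holds without any coupling of width $N$ and depth $L$. For regularly varying moduli, the worst-case error is shown to be $(\kappa+o(1))\,\omega((\tfrac12N^2L^2\log_2N)^{-1/d})$ when $L\to\infty$ and $\ln L=o(\ln N)$, where $\kappa$ is a metric entropy constant. If the depth is a power of the width, the constant is determined up to an explicit factor. The weights are unrestricted.

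**Keywords** Neural Networks · Sharpness of Error Bounds · Exact Constants · Metric Entropy · Baire Category

**Mathematics Subject Classification (2010)** 41A25 · 41A44 · 41A46 · 62M45

## 1 Introduction

The architecture of a neural network limits the accuracy that any training method can reach. Error bounds describe this limit in terms of the size of the network and the smoothness of the target function. Such a bound can be pessimistic for two reasons. Its constant can be too large, and its worst case can require a different function for each network size. This paper asks for the smallest constant that is asymptotically valid for every single function.

Let $I:=[0,1]^d$ and $\sigma(x):=\max\{0,x\}$. Let $V_{N,L}$ be the set of real-valued functions
$$
A_{l+1}\circ\sigma\circ A_l\circ\dots\circ\sigma\circ A_1,\qquad 1\le l\le L,
$$
where the maps $A_j$ are affine, $\sigma$ acts on each component, and each of the $l$ hidden layers has at most $N$ neurons. For $f\in C(I)$ put
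$$
E_{N,L}(f):=\inf_{\Phi\in V_{N,L}}\|f-\Phi\|_\infty,\qquad
\omega(f,\delta):=\max_{\|x-y\|_2\le\delta}|f(x)-f(y)|.
$$
Shen, Yang, and Zhang [10, Theorem 1.1] proved that
$$
E_{\hat N,\hat L}(f)\le131\sqrt d\;\omega\!\left(f,(N^2L^2\log_3(N+2))^{-1/d}\right)\tag{1}
$$
for all $N,L\in\mathbb N$, where $\hat N=3^{d+3}\max\{d\lfloor N^{1/d}\rfloor,N+2\}$ and $\hat L=11L+18+2d$.

An abstract modulus is a continuous, non-decreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. Goebbels [4] considered moduli with
$$
\lim_{\delta\to0+}\omega(\delta)/\delta=\infty\tag{2}
$$
and, for $\gamma\ge0$ and a sufficiently large integer $M_0$, the architectures
$$
N(n)=3^{d+3}(M_0\lfloor1+n^\gamma\rfloor+2),\qquad L(n)=(29+2d)n.\tag{3}
$$
He obtained a function with $\omega(f,\delta)=O(\omega(\delta))$ whose errors are not $o(\omega((N(n)^2L(n)^2\ln N(n))^{-1/d}))$.

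The order in (1) has since been reached with bounded weights, by Ou and Bölcskei [8] for univariate Lipschitz functions and by Nagler [7] for all Hölder classes. These results leave constant factors in width, depth, and error undetermined. For unrestricted weights, even the optimal order is open when $\ln L\gg\ln N\gg1$, see [7,10].

In trigonometric approximation, individual functions that asymptotically attain the error of their class were constructed by Temlyakov [12,13], see also Davydov [3]. Theorem 1 below is a counterpart for networks. It is proved with Baire's theorem, which Petersen and Voigtlaender [9] used for network lower bounds at the level of exponents.

Theorem 2 evaluates the error of the class. Its proof builds on bit extraction and the layer-wise counting of sign patterns [1,2], on Yarotsky's two-scale approximation [14], and on Lupanov's idea of local coding [6]. To obtain the exact constant, almost every weight has to be used as memory, and no data may be stored twice to handle cell boundaries.

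## 2 Sharpness Results

For an abstract modulus $\omega$ let
$$
H^\omega:=\{f\in C(I):\omega(f,\delta)\le\omega(\delta)\text{ for all }\delta>0\},\qquad
\mathcal E_{N,L}:=\sup_{f\in H^\omega}E_{N,L}(f).
$$
The class $H^\omega$ is a complete metric space under the sup-norm. A property is said to hold for *generic* $f\in H^\omega$ if it holds on a countable intersection of dense open subsets. Such functions exist and are dense. For a sequence of architectures, write $E_n:=E_{N(n),L(n)}$ and $\mathcal E_n:=\mathcal E_{N(n),L(n)}$.

**Theorem 1** *Let $\omega$ be an abstract modulus satisfying (2).*

*(a) If $L(n)\to\infty$ and the widths $N(n)$ are arbitrary, then generic $f\in H^\omega$ satisfy*
$$
\limsup_{n\to\infty}\frac{E_n(f)}{\mathcal E_{N(n)+d+3,\,L(n)}}\ge1.
$$

*(b) If $N(n)$ is strictly increasing, $L(n)\ge d+1$ is non-decreasing, and $\ln(N(n)L(n))=o(n)$, then generic $f\in H^\omega$ satisfy*
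$$
\limsup_{n\to\infty}\frac{E_n(f)}{\mathcal E_n}=1.\tag{4}
$$
*Equation (4) also holds generically for the architectures (3) with any $\gamma>0$.*

No function of the class can exceed the value one in (4). Part (b) includes bounded depth. It also includes sequences such as $N(n)=n$, $L(n)=d+\lceil e^{\sqrt n}\rceil$, for which the order of $\mathcal E_n$ is unknown.

To compare with [4], recall the standard lower bound
$$
\mathcal E_{N,L}\ge c_d\,\omega\!\left((N^2L^2\min\{N,\ln(2NL)\})^{-1/d}\right).\tag{5}
$$
Indeed, by [1] the VC dimension of $V_{N,L}$ is at most $C_dN^2L^2\min\{N,\ln(2NL)\}$. If $k^d$ is at least this number, some sign pattern on the grid $X$ of step size $1/k$ is not realized. Let $F$ have these signs and absolute value $\omega(1/k)/2$. McShane's formula
$$
x\mapsto\min_{y\in X}\bigl(F(y)+\omega(\|x-y\|_2)\bigr)\tag{6}
$$
extends $F$ to a member of $H^\omega$ with error at least $\omega(1/k)/2$. This gives (5). Thus part (a) already contains the counterexample theorem of [4] for all $\gamma\ge0$.

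A modulus is *regularly varying with index* $\alpha\in(0,1]$ if
$$
\lim_{\delta\to0+}\frac{\omega(\lambda\delta)}{\omega(\delta)}=\lambda^\alpha\qquad(\lambda\ge0).\tag{7}
$$
By monotonicity, the convergence is uniform for bounded $\lambda$. Let
$$
\mathcal K_\alpha:=\{h\in C(I):h(0)=0,\ |h(x)-h(y)|\le\|x-y\|_2^\alpha\},
$$
and let $\varepsilon_m$ be the infimum of the radii for which $2^m$ balls of $C(I)$ cover $\mathcal K_\alpha$. Kolmogorov and Tikhomirov [5] proved that $\varepsilon_m\asymp m^{-\alpha/d}$, and that $m\varepsilon_m\to1$ if $d=\alpha=1$. Hence
$$
\kappa=\kappa_{\alpha,d}:=\liminf_{m\to\infty}m^{\alpha/d}\varepsilon_m\in(0,\infty),\qquad\kappa_{1,1}=1.
$$
Finally, put
$$
M:=\tfrac12N^2L^2\log_2N,\qquad M^*:=\tfrac12N^2L^2\log_2(NL^2).
$$

**Theorem 2** *Let $\omega$ be an abstract modulus satisfying (7). As $\min\{N,L\}\to\infty$,*
$$
(\kappa-o(1))\,\omega\!\left((M^*)^{-1/d}\right)\le\mathcal E_{N,L}\le(\kappa+o(1))\,\omega\!\left(M^{-1/d}\right).\tag{8}
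$$
*In particular, $\mathcal E_{N,L}\sim\kappa\,\omega(M^{-1/d})$ if additionally $\ln L=o(\ln N)$.*

One has $M^*/M=1+2\ln L/\ln N$, and replacing $N$ by $N+d+3$ changes $M^*$ by a factor $1+o(1)$. Theorems 1(a) and 2 therefore give the following result.

**Corollary 1** *Let $\omega$ satisfy (2) and (7). Let $N(n),L(n)\to\infty$ with $\ln L(n)/\ln N(n)\to\beta<\infty$. Then generic $f\in H^\omega$ satisfy*
$$
\frac{\kappa}{(1+2\beta)^{\alpha/d}}\le\limsup_{n\to\infty}\frac{E_n(f)}{\omega\!\left((\frac12N(n)^2L(n)^2\log_2N(n))^{-1/d}\right)}\le\kappa .
$$
*The right inequality holds for every $f\in H^\omega$. For $\beta=0$, the generic upper limit equals $\kappa$.*

The architectures (3) with $\gamma>0$ have $\beta=1/\gamma$. Two explicit cases arise for $d=1$ and $\beta=0$:

- The worst-case error for 1-Lipschitz functions is $(2+o(1))/(N^2L^2\log_2N)$. In terms of the actual width and depth, (1) gives a constant larger than $10^8$ in place of $2$.
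- If $\omega(\delta)=\delta\ln(e/\delta)$ on $(0,1]$, then generic $f\in H^\omega$ satisfy $\limsup N(n)^2L(n)^2E_n(f)=4\ln2$.

## 3 Proof of Theorem 1

A network can be extended by identity layers without increasing its width. Hence $V_{N,L}+V_{N',L}\subseteq V_{N+N',L}$. The following lemma shows that every open part of $H^\omega$ is almost as hard to approximate as the whole class.

**Lemma 1** *Let $\omega$ satisfy (2), let $U\ne\emptyset$ be open in $H^\omega$, and let $\eta>0$. There is $Z\in\mathbb N$ such that, for all $N$,*
$$
\mathcal E_{N+N',L}\le(1+\eta)\sup_{f\in U}E_{N,L}(f)
$$
*holds if $N'=d+3$ and $L\ge(d+1)Z$, and also if $N'=(d+3)Z$ and $L\ge d+1$.*

*Proof* Let $P_k$ denote piecewise linear interpolation on the standard (Kuhn) triangulation of $I$ with step size $1/k$, cf. [14]:
$$
P_kv(x)=\sum_{\nu\in\{0,\dots,k\}^d}v(\nu/k)\,\phi(kx-\nu),
$$
$$
\phi(y)=\sigma\bigl(1-\max\{0,y_1,\dots,y_d\}-\max\{0,-y_1,\dots,-y_d\}\bigr).
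$$
Fix $g\in U$. For arbitrary $h\in H^\omega$ put $v:=g-h$ and
$$
u_k:=h+P_kv=g-(v-P_kv).
$$
Since $\omega(v,\cdot)\le2\omega$, one has $\|v-P_kv\|_\infty\le2d\,\omega(1/k)$. The partial derivatives of $P_kv$ are difference quotients along grid edges, so $P_kv$ has Lipschitz constant at most $2dk\,\omega(1/k)$. The two representations of $u_k$ yield
$$
\omega(u_k,t)\le(1+4d\,r_k(t))\,\omega(t),\qquad r_k(t):=\frac{\omega(1/k)\min\{kt,1\}}{\omega(t)}.\tag{9}
$$
Monotonicity and subadditivity give $r_k\le2$. By (2), $r_k(t)\to0$ as $t\to0+$ for each fixed $k$.

The excess in (9) is now reduced by averaging over separated scales. Let $J\in\mathbb N$ and $t_0:=1$. For $j=1,\dots,J$, first choose $k_j$ with $\omega(1/k_j)\le\omega(t_{j-1})/J$. Then choose $t_j\in(0,t_{j-1})$ with $r_{k_j}\le1/J$ on $(0,t_j)$. Thus $r_{k_j}\le1/J$ outside $[t_j,t_{j-1})$. These intervals are disjoint, so $\sum_jr_{k_j}\le3$. With $\lambda:=1+12d/J$, it follows that
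$$
f:=\frac1{\lambda J}\sum_{j=1}^Ju_{k_j}\in H^\omega,\qquad
\|f-g\|_\infty\le\frac{2d\,\omega(1)+12d\|g\|_\infty}{J}.
$$
Take $J$ so large that $\lambda\le1+\eta$ and $f\in U$ for every $h$. The difference $h-\lambda f$ is a linear combination of $Z:=\sum_j(k_j+1)^d$ functions $\phi(k_jx-\nu)$, and $Z$ does not depend on $h$.

Each of these functions is computed in $d+1$ layers. Here $d$ neurons carry $x$, and two neurons update the maxima by $\max\{a,y_j\}=y_j+\sigma(a-y_j)$ and its analogue for $-y_j$. One further neuron can carry a partial sum, shifted by a constant to be non-negative on $I$. Arranging the $Z$ networks in series or in parallel shows that $h-\lambda f\in V_{N',L}$ in both cases of the lemma. Therefore $E_{N+N',L}(h)\le\lambda E_{N,L}(f)$, and the supremum over $h$ can be taken. □

*Proof (of Theorem 1)* Let $a_n>0$ be the denominator in the respective assertion. It suffices to prove
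$$
\limsup_{n\to\infty}\ \sup_{f\in U}\frac{E_n(f)}{a_n}\ge1\tag{10}
$$
for each non-empty open $U\subseteq H^\omega$. Indeed, the functionals $E_n$ are continuous, so the sets
$$
\bigcup_{n\ge k}\{f\in H^\omega:E_n(f)>(1-1/k)a_n\},\qquad k\in\mathbb N,
$$
are then open and dense. On their intersection, $\limsup E_n(f)/a_n\ge1$.

In case (a), (10) follows from the first case of Lemma 1.

In case (b), let $C:=(d+3)Z$. Since $N(n+C)\ge N(n)+C$ and $L(n+C)\ge L(n)$, the second case gives
$$
(1+\eta)\sup_{f\in U}E_n(f)\ge\mathcal E_{n+C}.
$$
If $\limsup\mathcal E_{n+C}/\mathcal E_n$ were less than one, $\mathcal E_n$ would decay exponentially. However, (5) and subadditivity imply
$$
\mathcal E_n\ge c_d\,\omega(1)(N(n)L(n))^{-3}=e^{-o(n)}.
$$
Since $\eta$ is arbitrary, (10) follows. For the architectures (3), apply (b) to the subsequence $n=j^{\lceil1/\gamma\rceil}$, $j\in\mathbb N$. □

## 4 Proof of Theorem 2

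### 4.1 Storing a table

Affine maps between subnetworks are absorbed into the weights. Values needed later are carried along by $y=\sigma(y)-\sigma(-y)$. Two elementary constructions are used for integers $B\ge2$ and $v\ge1$.

*Integer parts.* Let $0<\theta<1$, and let $y\in[0,B)$ have fractional part at most $1-\theta$. For $a=1,\dots,B-1$, the number
$$
\theta^{-1}\bigl(\sigma(y-a+\theta)-\sigma(y-a)\bigr)
$$
is the indicator of $y\ge a$. One layer of at most $2B$ neurons therefore provides all functions of $\lfloor y\rfloor$ as affine combinations. For $y\in[0,B^v)$ with fractional part at most $1-\theta$, the base-$B$ digits can be found successively in this way, using $\theta B^{-v}$ in place of $\theta$. So $\lfloor y\rfloor$ is computed by $v$ layers of width $O(B)$. This applies in particular on every finite subset of $[0,B^v)$.

*Zigzag functions.* Let $\zeta(y):=\operatorname{dist}(y,2\mathbb Z)$. On $[0,1]$, the function $\zeta(By)$ needs $B$ neurons. Since $\zeta(B\zeta(y))=\zeta(By)$, the function $\zeta$ is computed on $[0,B^v]$ by $v$ layers of width $B$, cf. [11].

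In the next lemma, it is essential that $R$ enters the width with coefficient one.

**Lemma 2** *Let $S\ge2$ and $R,s,\ell,u,v$ be positive integers, let $B:=S^u$, and suppose that $T:=R^2s\ell u\le B^v$. Each map $F:\{0,\dots,T-1\}\to\{0,\dots,S-1\}$ is interpolated by a network with three consecutive stages:*

1. *an address stage of $4v+\lceil R/B\rceil+2$ layers of width at most $C_0B$,*
2. *a memory stage of $s+1$ layers of width at most $R+C_0B$,*
3. *an extraction stage of $\ell+2$ layers of width at most $C_0B$.*

*Here $C_0$ is an absolute constant.*

*Proof* *Address stage.* Four divisions with remainder, of $v$ layers each, convert the input bijectively into a tuple $(i,p,q,k,r)$ with
$$
1\le i\le s,\qquad0\le p,q<R,\qquad0\le k<\ell,\qquad0\le r<u.
$$
Regard $F$ as a function of this tuple. The square $p^2=p+2\sum_{a=1}^{R-1}\sigma(p-a)$ is accumulated in $\lceil R/B\rceil$ layers, and $q^2$ is computed in parallel. These seven numbers are carried through the network.

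*Memory stage.* Define $R\times R$ matrices by
$$
(\mathbf W_j)_{a,b}:=\sum_{k'=0}^{\ell-1}\sum_{r'=0}^{u-1}F(j,b,a,k',r')\,S^{-(k'u+r'+1)}\in[0,1),\qquad1\le j\le s.
$$
Let $\pi_j:=p$ for $j<i$ and $\pi_j:=q$ for $j\ge i$. Then
$$
\pi_j=\sigma\bigl(p-R^2\sigma(j+1-i)\bigr)+\sigma\bigl(q-R^2\sigma(i-j)\bigr),
$$
and the same formula with $p^2,q^2$ gives $\pi_j^2$. Thus $\pi_j$, $\pi_j^2$, and $|j+1-i|$ can be prepared by a bounded number of neurons in the two layers preceding memory layer $j$. For $j=0$, these are the last two address layers.

Memory layer $j\in\{0,\dots,s\}$ contains the $R$ neurons
$$
z^{(j)}_a:=\sigma\Bigl((\mathbf W_jz^{(j-1)})_a+1-|j+1-i|-(a-\pi_j)^2\Bigr),\qquad0\le a<R,
$$
where the matrix term is omitted for $j=0$. The square is affine in $\pi_j$ and $\pi_j^2$. With unit vectors $\mathbf e_a$, one finds successively
$$
z^{(j)}=0\ \ (j<i-1),\qquad z^{(i-1)}=\mathbf e_p,\qquad z^{(i)}=(\mathbf W_i)_{q,p}\,\mathbf e_q,\qquad z^{(j)}=0\ \ (j>i).
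$$
The last two identities use that all matrix entries lie in $[0,1)$. One accumulating neuron therefore provides
$$
w_0:=\sum_{j,a}z_a^{(j)}-1=(\mathbf W_i)_{q,p}.
$$

*Extraction stage.* Each step $w_{j+1}:=Bw_j-\lfloor Bw_j\rfloor$ takes one layer, since only finitely many values occur. The same layer computes $\sigma(w_j-|k-j|)$, with $|k-j|$ prepared one layer earlier. The sum of these terms over $0\le j<\ell$ is $w_k$.

The first $u$ base-$S$ digits $b_0,\dots,b_{u-1}$ of $w_k$ are functions of $\lfloor Bw_k\rfloor$. One more layer provides them, together with the numbers $|r-j|$ for $0\le j<u\le B$. The last layer gives
$$
\sum_{j=0}^{u-1}\sigma(b_j-S|r-j|)=b_r=F(i,p,q,k,r).\qquad\square
$$

### 4.2 The upper estimate

Fix an integer $J\ge11$, and put $\eta:=1/J$ and $\delta:=M^{-1/d}$. Let $f\in H^\omega$. Throughout, $\min\{N,L\}$ is sufficiently large, independently of $f$.

*Step 1: A fixed code.* By (1) and subadditivity, there is a constant $A=A(d,\eta)$ and a network $\Phi_0$ of width at most $2^{-d}\eta N$ and depth at most $L/2$ with
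$$
\|f-\Phi_0\|_\infty\le A\,\omega(\delta).
$$
Extend $f$ and $\Phi_0$ from $I$ to $\mathbb R^d$ by composing with the projection $x_j\mapsto\sigma(x_j)-\sigma(x_j-1)$. This costs one layer and preserves the error bound and the bound on the modulus.

By the definition of $\kappa$, an integer $m$ can be fixed such that
$$
\varepsilon_m<(\kappa+\eta)m^{-\alpha/d},\qquad S:=2^m(2\lceil A/\eta\rceil+1)\le2^{(1+\eta)m}.
$$
Choose centers $g_1,\dots,g_{2^m}$ of balls of radius $(\kappa+\eta)m^{-\alpha/d}$ that cover $\mathcal K_\alpha$. By density, they can be taken to be ReLU networks. They do not depend on $f$, $N$, or $L$.

*Step 2: Coding of $f$.* Let $K$ be the largest odd integer with $(K+1)^d\le(1-10\eta)M/m$. For $\nu\in\{0,\dots,K\}^d$ put $x_\nu:=(\nu-(\frac12,\dots,\frac12))/K$ and
$$
f_\nu(y):=\frac{f(x_\nu+y/K)-f(x_\nu)}{\omega(1/K)},\qquad y\in I.
$$
By (7), $|f_\nu(y)-f_\nu(y')|\le\|y-y'\|_2^\alpha+\varrho_K$, where $\varrho_K\to0$ independently of $f$ and $\nu$. The function $\min_{y'\in I}(f_\nu(y')+\|y-y'\|_2^\alpha)$ differs from $f_\nu$ by at most $\varrho_K$. Subtracting its value at zero shows that $f_\nu$ is within $2\varrho_K$ of a member of $\mathcal K_\alpha$.

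Enumerate the functions
$$
b\,\eta\,\omega(\delta)+\omega(1/K)\,g_a,\qquad1\le a\le2^m,\quad b\in\mathbb Z,\ |b|\le\lceil A/\eta\rceil,
$$
as $G_0,\dots,G_{S-1}$. For each $\nu$, choose $a$ so that $g_a$ is closest to $f_\nu$, and choose $b$ by rounding $(f-\Phi_0)(x_\nu)/(\eta\,\omega(\delta))$. This gives a symbol $\tau_\nu\in\{0,\dots,S-1\}$ with
$$
\bigl|f(x)-\Phi_0(x_\nu)-G_{\tau_\nu}(K(x-x_\nu))\bigr|<\Delta\tag{11}
$$
whenever $\|Kx-\nu\|_\infty\le\frac12$, where
$$
\Delta:=\bigl((\kappa+\eta)m^{-\alpha/d}+2\varrho_K\bigr)\,\omega(1/K)+\eta\,\omega(\delta).
$$
By continuity, there is $\theta\in(0,\frac14]$ such that (11) remains true for all $\nu$ and $\|Kx-\nu\|_\infty\le\frac12+\theta$. Moreover, (7) gives
$$
\Delta/\omega(\delta)\to(\kappa+\eta)(1-10\eta)^{-\alpha/d}+\eta.\tag{12}
$$

*Step 3: Cell boundaries.* For $c\in\{0,1\}^d$ define
$$
\chi_c(x):=\sum_{j=1}^d\sigma\bigl(\zeta(Kx_j+c_j)-\tfrac12\bigr).
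$$
At each $x\in I$, at least one $\chi_c$ vanishes. If $\chi_c(x)\le\theta$, there is a unique $\nu=2\mu+c\in\{0,\dots,K\}^d$, $\mu\in\mathbb Z^d$, with $\|Kx-\nu\|_\infty\le\frac12+\theta$. It is given by
$$
\mu_j=\lfloor(Kx_j-c_j+1)/2\rfloor,\tag{13}
$$
and the arguments in (13) have fractional part at most $7/8$.

Suppose that networks $\Psi_c$ satisfy
$$
\Psi_c(x)=\Phi_0(x_\nu)+G_{\tau_\nu}(K(x-x_\nu))\quad\text{if }x\in I,\ \chi_c(x)\le\theta.\tag{14}
$$
They are bounded on $I$. For sufficiently large $\Lambda$, each function $\Psi_c-\Lambda\chi_c$ is therefore less than $f+\Delta$ on all of $I$. At each point, one of them exceeds $f-\Delta$. Hence
$$
\Phi:=\max_c\,(\Psi_c-\Lambda\chi_c)\quad\text{satisfies}\quad\|f-\Phi\|_\infty\le\Delta.\tag{15}
$$
Each symbol $\tau_\nu$ is needed by only one $\Psi_c$. It remains to realize $\Phi$ in $V_{N,L}$.

*Step 4: Allocation of memory.* Let $R:=\lfloor(1-2\eta)N\rfloor$. Let $B=S^u$ be the largest power of $S$ with $C_1B\le\eta N$, where the constant $C_1$ is specified in Step 5. Put $v:=\lceil\log_BM\rceil$. Then
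$$
u\sim\frac{\log_2N}{\log_2S},\qquad R/B=O(1),\qquad v=O(\ln L).\tag{16}
$$
Let $s+1:=\lfloor2^{-d}\eta L\rfloor$ and $D:=2^d(s+1)\sim\eta L$. Divide the first $JD\le L$ layers into $J$ zones of $D$ layers. Divide each zone into $2^d$ consecutive parts of $s+1$ layers, one for each $c$.

For each $c$ and $j=2,\dots,J-2$, use one table from Lemma 2 with $\ell=(J-1-j)D$. Place its memory stage in part $c$ of zone $j$. Its size is at most $M\le B^v$, and its extraction stage ends by layer $(J-1)D+2$. No two memory stages share a layer. For fixed $c$, the total number of entries is
$$
R^2suD\,\frac{(J-3)(J-2)}2\sim(1-2\eta)^3(1-3\eta)\,\frac{2^{-d}M}{\log_2S}.
$$
The right side is at least $\frac{1-9\eta}{1+\eta}2^{-d}M/m$, and $\frac{1-9\eta}{1+\eta}>1-10\eta$. So these tables can hold all $2^{-d}(K+1)^d$ symbols of parity $c$, even if the first and last entry of each table are reserved for zero.

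Order these symbols lexicographically, so that the position of $\tau_{2\mu+c}$ is an affine function of $\mu$. Distribute consecutive portions among the tables, and fill unused entries with zero. Each table receives the position, shifted appropriately and clipped to its index range. Then the sum of the outputs is $\tau_{2\mu+c}$.

*Step 5: Width and depth.* By (16), the integer parts (13), the functions $\chi_c$, the clipping, and all address stages need $o(L)$ layers. They therefore fit before the memory stages, with inputs delayed as necessary. The values $\Phi_0(x_\nu)$ are computed by $2^d$ copies of $\Phi_0$, which start after the first zone and end before the last one.

In the last zone, (14) is completed by
$$
G_\tau(y)=\sum_{t=0}^{S-1}\sigma\bigl(G_t(y)+\Gamma-2\Gamma|\tau-t|\bigr)-\Gamma,
$$
where $\Gamma$ bounds all $|G_t|$ on $[-1,2]^d$. This operation and the maximum in (15) have size independent of $N$ and $L$. The networks $\Psi_c$ share no neurons, so an invalid address in one of them does not affect the others.

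Each layer contains at most $R$ memory neurons and at most $\eta N$ neurons from the copies of $\Phi_0$. All other components need at most $C_1B$ neurons per layer, where $C_1$ depends only on $d$, $\eta$, and the fixed code. The width is thus at most $R+2\eta N\le N$.

Hence $\mathcal E_{N,L}\le\Delta$. The upper estimate in (8) follows from (12) by letting $J\to\infty$.

### 4.3 The lower estimate

The following form of Warren's theorem is stated in [1]: if $P\ge W$, then $P$ real polynomials of degree at most $i$ in $W$ variables generate at most $2(2ePi/W)^W$ vectors of indicators $[p>0]$. It is applied layer by layer, as in [1].

**Lemma 3** *Fix $C\ge1$. Let $X\subset I$ and $\Theta\subset\mathbb R$ satisfy $M^*\le|X|\le CM^*$ and $1\le|\Theta|\le C$. As $\min\{N,L\}\to\infty$, the number of arrays $([\Phi(x)>\vartheta])_{x\in X,\vartheta\in\Theta}$ with $\Phi\in V_{N,L}$ is at most $2^{(1+o(1))M^*}$.*

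*Proof* One may assume that there are exactly $L$ hidden layers of $N$ neurons. Each layer, including the output layer, has at most $w:=N(N+d)$ parameters. Eventually $|X|\ge(L+1)w$ and $|\Theta|\le N$.

Fix the activation patterns of the first $i-1$ layers on $X$. The inputs of the neurons in layer $i$ are then $N|X|$ polynomials of degree at most $i$ in $iw$ variables. For $i=L+1$, use the $|\Theta||X|$ polynomials $\Phi(x)-\vartheta$ instead. The number of arrays is therefore at most
$$
\prod_{i=1}^{L+1}2\,(2e|X|/N)^{iw}.
$$
Now $\sum_iiw\sim\frac12N^2L^2$ and $\log_2(2e|X|/N)\sim\log_2(NL^2)$. □

Approximations of $H^\omega$ are now converted into a covering of $\mathcal K_\alpha$. Fix $0<\eta<1$, and put $\delta:=(M^*)^{-1/d}$ and $k:=\lceil\sqrt d\,\eta^{-1/\alpha}/\delta\rceil$. The grid $X:=\{0,1/k,\dots,1\}^d$ satisfies
$$
(\sqrt d/k)^\alpha\le\eta\delta^\alpha,\qquad M^*\le|X|\le CM^*,\tag{17}
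$$
where $C$ depends only on $d$, $\alpha$, and $\eta$. Fix $A\ge2$ with $(2eA)^{C/A}\le2^\eta$, and put $a:=A\delta^\alpha$.

*Step 1: Folding.* For $h\in\mathcal K_\alpha$ and $t\in[0,a)$ define
$$
\iota_h:=\lfloor(h+t)/a\rfloor,\qquad\bar h:=a\,\zeta((h+t)/a).
$$
Run through $X$ on a path that starts at zero, visits each point once, and has steps of length $1/k$. Then $\iota_h(0)=0$, and each step changes $\iota_h$ by at most one. For uniformly distributed $t$, a given step causes a change with probability at most $1/A$. Fix $t=t_h$ such that there are at most $|X|/A$ changes. The number of possible restrictions $\iota_h|_X$ is then at most
$$
\sum_{j\le|X|/A}\binom{|X|}j2^j\le(2eA)^{|X|/A}\le2^{\eta M^*}.\tag{18}
$$

*Step 2: Approximation of the folded functions.* Let $q:=(1-\eta)\,\omega(\delta)\delta^{-\alpha}$. Since $k\delta$ is bounded, the uniform convergence in (7) gives, for small $\delta$,
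$$
q\min\{r^\alpha,a\}\le\omega(r)\qquad\text{for }1/k\le r\le A^{1/\alpha}\delta.
$$
By monotonicity, this inequality extends to all $r\ge1/k$. Also $|\bar h(x)-\bar h(y)|\le\min\{\|x-y\|_2^\alpha,a\}$. Hence (6) extends $q\bar h|_X$ to a member of $H^\omega$, and there is $\Phi_h\in V_{N,L}$ with
$$
|\bar h-\Phi_h|\le\mathcal E_{N,L}/q+\eta\delta^\alpha\quad\text{on }X.\tag{19}
$$
If the right side is at least $a$, choose $\Phi_h=0$. Since $0\le\bar h\le a$, one has $\Phi_h(X)\subset[-a,2a]$ in either case.

*Step 3: The covering.* Let $\Theta$ consist of the integer multiples of $\eta\delta^\alpha$ in $[-a,2a]$. Its size is bounded independently of $N$ and $L$. Partition $\mathcal K_\alpha$ according to the data
$$
\iota_h|_X,\qquad\lfloor t_h/(\eta\delta^\alpha)\rfloor,\qquad([\Phi_h(x)>\vartheta])_{x\in X,\vartheta\in\Theta}.
$$
By (18) and Lemma 3, there are eventually at most $2^m$ parts, where $m:=\lceil(1+2\eta)M^*\rceil$.

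Let $h,h'$ belong to the same part. Then $|t_h-t_{h'}|\le\eta\delta^\alpha$, and $|\Phi_h-\Phi_{h'}|\le\eta\delta^\alpha$ on $X$. Since $\zeta$ has slope $\pm1$ between consecutive integers,
$$
|(h+t_h)-(h'+t_{h'})|=|\bar h-\bar h'|\quad\text{on }X.
$$
Together with (17) and (19), this gives
$$
\|h-h'\|_\infty\le2\mathcal E_{N,L}/q+6\eta\delta^\alpha .
$$
Each part lies in a ball whose radius is half this bound. Its center is the mean of the pointwise supremum and infimum of the part, both of which are Hölder continuous. Thus $\varepsilon_m\le\mathcal E_{N,L}/q+3\eta\delta^\alpha$, and the definition of $\kappa$ yields
$$
\liminf_{\min\{N,L\}\to\infty}\frac{\mathcal E_{N,L}}{\omega(\delta)}\ge(1-\eta)\left(\kappa(1+2\eta)^{-\alpha/d}-3\eta\right).
$$
Letting $\eta\to0$ completes the proof of Theorem 2. □

## 5 Conclusions

For the architectures of Theorem 1(b), a bound that holds asymptotically for each single function of $H^\omega$ cannot have a smaller constant than the worst-case bound. When $L\to\infty$ and $\ln L=o(\ln N)$, this constant corresponds to an optimal code with $\frac12N^2L^2\log_2N$ bits. The factor $\frac12$ arises because a weight in layer $i$ can only be read by the remaining $L-i$ layers, each of which extracts about $\log_2N$ bits.

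Three questions are not settled here. For depths that grow like $N^\beta$ with $\beta>0$, Corollary 1 leaves a factor $(1+2\beta)^{\alpha/d}$ between the bounds, although (4) is exact for the architectures (3) with $\gamma>0$. For $\ln L\gg\ln N\gg1$, Theorem 1 reduces sharpness for single functions to the worst-case problem, whose order remains open. For bounded width, it is not decided whether the $d+3$ additional neurons in Theorem 1(a) can be omitted.
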